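\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\mte}{\mathcal{E}}
\newcommand{\mtf}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{\LARGE\bf A Short Proof of Funnel Invariance under LMI Copositivity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A funnel is a time-varying set around a nominal trajectory in which a feedback law keeps the system despite bounded disturbances. Kim and A\c{c}{\i}kme\c{s}e showed that finitely many linear matrix inequalities (LMIs) certify an ellipsoidal funnel for a nonlinear system over a whole finite horizon, given valid bounds on the nonlinearity and on the error of interpolating the Jacobians. This paper gives a shorter proof of their theorem. We evaluate the LMIs on one explicit vector, chosen so that the uncertainty multipliers cancel identically. What remains is a scalar differential inequality that integrates to invariance. The argument covers both of their copositivity conditions and needs no differential LMI, Schur complement, or S-procedure. We also show that the Lipschitz bounds are needed only inside the funnel. The LMIs are taken with the scaling prescribed by the original multiplier matrix, and an example shows that this scaling cannot be dropped.
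\end{abstract}

\end{frontmatter}

\section{Introduction}

A funnel surrounds a nominal trajectory with a set of states from which a feedback controller can track that trajectory robustly. Funnels are used in motion planning \cite{majumdar} and in powered descent guidance \cite{reynolds}. Their invariance must hold at every instant, whereas a numerical solver handles only finitely many constraints.

For ellipsoidal funnels and Lipschitz nonlinearities, the work in \cite{kim2023} expresses invariance through a differential linear matrix inequality (DLMI) and enforces it at the nodes of a time grid. Kim and A\c{c}{\i}kme\c{s}e \cite{source} close the gap between the nodes. They interpolate the Jacobians and the decision variables linearly, treat the interpolation error as an uncertainty, and impose linear matrix inequalities (LMIs) modeled on tests for matrix copositivity \cite{parrilo}. Their main result \cite[Theorem~1]{source} states that the resulting funnel is invariant over the entire horizon.

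The proof in \cite{source} passes through five lemmas. The LMIs are first shown to imply a DLMI with interpolated multipliers. A congruence transformation and a Schur complement then bring the DLMI into a form involving the inverses of the multipliers. The S-procedure combines this form with a quadratic constraint on the uncertainty to give a conditional Lyapunov inequality, and an exit-time argument yields invariance. The closest earlier argument, \cite[Theorem~1]{kim2023}, uses the same matrix manipulations. Other approaches to invariance rely on differential inequalities for support functions \cite{villanueva} or on Nagumo's theorem \cite{jaffar}, and finite certificates for more general parameter-dependent DLMIs are assembled in \cite{xu}. We know of no other proof of the theorem in \cite{source}.

This paper replaces that chain by one substitution. The key idea is to evaluate the LMIs on a vector built from the normal to the ellipsoid, the disturbance, and a rescaled copy of the signals entering the uncertainty. The rescaling makes every multiplier cancel, and the remaining terms bound the derivative of the Lyapunov function. Apart from this substitution, the proof of the state bound uses only the Cauchy--Schwarz inequality and an integrating factor. As in \cite{source}, the constants in the LMIs must be valid bounds on the nonlinearity and the interpolation error. A corollary shows that the Lipschitz bounds need only be valid inside the funnel.

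Several ingredients are borrowed. The model and the LMIs are those of \cite{source}, and the step that uses copositivity is the argument of \cite[Lemmas~4 and~5]{source} applied to a single vector. Aligning a vector with the input of a norm-bounded uncertainty is the worst-case construction behind Petersen's lemma \cite{petersen,bisoffi}. The final scalar inequality is the classical one for peak-bounded inputs \cite{boyd}. Our contribution is the choice of test vector that leads directly from the finite LMIs to this inequality. None of these results is assumed in the proof.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $(x,y)$ for stacked vectors, and $\diag(\cdot)$ for a block-diagonal matrix. The relations $\succ0$ and $\succeq0$ denote positive definiteness and semidefiniteness, and $\star$ marks a block determined by symmetry. Solutions of differential equations are absolutely continuous and satisfy the equation almost everywhere. Time arguments are often suppressed.

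\section{Uncertain model and funnel}\label{sec:model}

This section recalls the setting of \cite{source}.

\subsection{Nonlinear systems}

Consider the system
\begin{equation}\label{eq:system}
\dot x=f(t,x,u,w),\qquad t\in[t_0,t_f],
\end{equation}
where $f$ and its Jacobians in $(x,u,w)$ are continuous. The disturbance is measurable, with $\norm{w(t)}\le1$ almost everywhere. A nominal trajectory satisfying $\dot{\bar x}=f(t,\bar x,\bar u,0)$ is given, with $\bar u$ piecewise continuous and bounded. With $A,B,F$ denoting the Jacobians along it, the dynamics are written as
\[
f=A(t)x+B(t)u+F(t)w+E_o\phi(t,q),\qquad q=C_ox+D_ou+G_ow,
\]
where $\phi$ has $n_\phi$ components and $E_o,C_o,D_o,G_o$ are constant. The deviations from the nominal trajectory are
\[
\eta=x-\bar x,\quad \xi=u-\bar u,\quad \delta q=q-\bar q,\quad \delta\phi=\phi(t,q)-\phi(t,\bar q),
\]
with $\bar q=C_o\bar x+D_o\bar u$.

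\subsection{Incremental dynamics and uncertainty bounds}

Fix nodes $t_0<t_1<\dots<t_N=t_f$. On $[t_k,t_{k+1}]$, the indices $i$ and $j$ range over $\{k,k+1\}$, and the interpolation weights are
\[
\sigma_k=\frac{t_{k+1}-t}{t_{k+1}-t_k},\qquad \sigma_{k+1}=1-\sigma_k .
\]
Let $A_i=A(t_i)$ and $\tilde A=\sum_i\sigma_iA_i$, and likewise for $B$ and $F$. The interpolation errors are assumed to factor as
\[
A-\tilde A=E_1\Delta_1(t)C_1,\quad
B-\tilde B=E_2\Delta_2(t)D_2,\quad
F-\tilde F=E_3\Delta_3(t)G_3,
\]
with constant outer factors and
\begin{equation}\label{eq:beta}
\norm{\Delta_c(t)}\le\beta_{c,k},\qquad t\in[t_k,t_{k+1}],\quad c=1,2,3 .
\end{equation}
The nonlinearity is described on $[t_k,t_{k+1}]$ by the Lipschitz bounds
\begin{equation}\label{eq:lip}
|\delta\phi_\ell|\le\gamma_{\ell,k}\norm{\delta q},\qquad \ell=1,\dots,n_\phi ,
\end{equation}
with $\gamma_{\ell,k}\ge0$. We assume \eqref{eq:beta} throughout, and each result below says where \eqref{eq:lip} is required.

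The uncertainty thus has four channels, with inputs and outputs
\begin{align*}
r&=(r_1,\dots,r_4)=(C_1\eta,\ D_2\xi,\ G_3w,\ \delta q),\\
p&=(p_1,\dots,p_4)=(\Delta_1r_1,\ \Delta_2r_2,\ \Delta_3r_3,\ \delta\phi).
\end{align*}
Channels that are absent from a model are omitted. Subtracting the nominal dynamics from \eqref{eq:system} gives the exact equations
\begin{equation}\label{eq:lpv}
\dot\eta=\tilde A\eta+\tilde B\xi+\tilde Fw+Ep,\qquad r=C\eta+D\xi+Gw,
\end{equation}
where $E=[E_1\ E_2\ E_3\ E_o]$ and the constant matrices $C,D,G$ are read off from the definition of $r$.

To treat the channels alike, set $m_c=1$ and $S_c^k=\beta_{c,k}I$ for $c\le3$, and set $m_4=n_\phi$ and $S_4^k=\diag(\gamma_{1,k},\dots,\gamma_{n_\phi,k})$. Whenever \eqref{eq:lip} holds,
\begin{equation}\label{eq:channel}
a^\top p_c\le\sqrt{m_c}\,\norm{S_c^ka}\,\norm{r_c}\qquad\text{for all vectors $a$ and all $c$.}
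\end{equation}
This is the Cauchy--Schwarz inequality: for $c\le3$ use $\norm{p_c}\le\beta_{c,k}\norm{r_c}$, and for $c=4$ use $\sum_\ell\gamma_{\ell,k}|a_\ell|\le\sqrt{n_\phi}\,\norm{S_4^ka}$.

\subsection{Funnel and feedback law}

Given matrices $Q_k\succ0$ and $Y_k$ for $k=0,\dots,N$, define
\[
Q(t)=\sum_j\sigma_jQ_j\succ0,\qquad Y(t)=\sum_j\sigma_jY_j,\qquad K(t)=Y(t)Q(t)^{-1}.
\]
On $(t_k,t_{k+1})$, the derivative of $Q$ is $\dot Q^k=(Q_{k+1}-Q_k)/(t_{k+1}-t_k)$. The loop is closed by $\xi=K\eta$. The funnel is
\[
\mtf(t)=\{(\bar x+\eta,\ \bar u+\xi)\mid\eta\in\mte_Q(t),\ \xi\in\mte_{KQK^\top}(t)\},
\]
where
\[
\mte_Q=\{\eta\mid\eta^\top Q^{-1}\eta\le1\},\qquad
\mte_{KQK^\top}=\{(KQK^\top)^{1/2}a\mid\norm a\le1\}.
\]
Along a closed-loop solution we write $V=\eta^\top Q^{-1}\eta$. This function is absolutely continuous, also across the nodes, because $Q^{-1}$ is Lipschitz in $t$.

\section{Invariance of funnel}\label{sec:main}

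\subsection{LMI conditions}

Let $\lambda_w\ge0$, and let $\mu_{c,j}\ge0$ be the multiplier of channel $c$ at node $j$. These multipliers are called $\lambda_\beta$ and $\lambda_\gamma$ in \cite{source}. Define
\begin{equation}\label{eq:N}
N_{1,j}=\diag\Big(\frac{\mu_{c,j}}{m_c}I\Big)_{c=1}^4,\qquad
N_{2,j}^k=\diag\big(\mu_{c,j}(S_c^k)^2\big)_{c=1}^4,
\end{equation}
partitioned like $r$ and $p$, respectively, and
\begin{align*}
H_{i,j}^k&=-\begin{bmatrix}
W_{i,j}-\dot Q^k&\star&\star&\star\\
N_{2,j}^kE^\top&-N_{2,j}^k&\star&\star\\
F_j^\top&0&-\lambda_wI&\star\\
CQ_j+DY_j&0&G&-N_{1,j}
\end{bmatrix},\\
W_{i,j}&=A_iQ_j+B_iY_j+(A_iQ_j+B_iY_j)^\top+\lambda_wQ_j .
\end{align*}
The first copositivity condition of \cite{source} is
\begin{equation}\label{eq:cop1}
H_{k,k}^k\succeq0,\qquad H_{k+1,k+1}^k\succeq0,\qquad H_{k,k+1}^k+H_{k+1,k}^k\succeq0 .
\end{equation}
The second asks for matrices $X_{i,j}^k=(X_{j,i}^k)^\top\succeq0$ such that
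\begin{equation}\label{eq:cop2}
\Big[\tfrac12(H_{i,j}^k+H_{j,i}^k)-X_{i,j}^k\Big]_{i,j\in\{k,k+1\}}\succeq0 .
\end{equation}
Condition \eqref{eq:cop1} is the special case $X_{i,j}^k=\frac12(H_{i,j}^k+H_{j,i}^k)$ of \eqref{eq:cop2}.

The semidefinite program (SDP) of \cite{source} minimizes a convex cost subject to \eqref{eq:cop1} or \eqref{eq:cop2} for all $k$, the bounds $0\prec Q_k\preceq Q_{max}$, and state and input constraints at the nodes. We use only $Q_k\succ0$ and the copositivity conditions, so our results apply to every feasible point of that SDP.

\begin{rem}\label{rem:reading}
Definition \eqref{eq:N} follows the multiplier matrix in \cite[Section~2.2]{source}, from which the LMIs are derived. Their restatement in \cite[Section~3.1]{source} has two apparent misprints. It shows $\beta_j$ where the accompanying text specifies the subinterval bound $\beta_k$, and it omits the factor $1/n_\phi$ from $N_{1,j}$. Section~\ref{sec:example} shows that this factor is needed. That restatement also uses common values of $\beta_{c,k}$ and $\mu_{c,j}$ for $c=1,2,3$, which is a special case of \eqref{eq:N}.
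\end{rem}

\subsection{Proof of invariance}

\begin{lemma}\label{lem:main}
Suppose that \eqref{eq:cop1} or \eqref{eq:cop2} holds for each $k$. Then every closed-loop solution satisfies
\begin{equation}\label{eq:diss}
\dot V\le\lambda_w\big(\norm w^2-V\big)
\end{equation}
at almost every time at which \eqref{eq:lip} holds.
\end{lemma}

\begin{proof}
Fix $t\in(t_k,t_{k+1})$ at which \eqref{eq:lip} and \eqref{eq:lpv} hold, and drop the superscript $k$. Put $z=Q^{-1}\eta$, so that
\[
Qz=\eta,\qquad Yz=\xi,\qquad \dot V=2z^\top\dot\eta-z^\top\dot Qz .
\]
Let $y=E^\top z$, partitioned like $p$. Let $s_c$ be the vector of length $\sqrt{m_c}\,\norm{S_cy_c}$ pointing along $r_c$, with any direction if $r_c=0$, and let $s=(s_1,\dots,s_4)$. By \eqref{eq:N} and \eqref{eq:channel}, respectively,
\begin{equation}\label{eq:s}
s^\top N_{1,j}s=y^\top N_{2,j}y,\qquad s^\top r\ge y^\top p=z^\top Ep .
\end{equation}

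Now evaluate $-H_{i,j}$ on $v=(z,y,w,s)$. The blocks containing multipliers contribute $2y^\top N_{2,j}y-y^\top N_{2,j}y-s^\top N_{1,j}s=0$, which leaves
\begin{align*}
-v^\top H_{i,j}v={}&2z^\top(A_iQ_jz+B_iY_jz+F_jw)+2s^\top(CQ_jz+DY_jz+Gw)\\
&-z^\top\dot Qz+\lambda_w\big(z^\top Q_jz-\norm w^2\big).
\end{align*}
Testing \eqref{eq:cop2} on $(\sigma_kv,\sigma_{k+1}v)$ gives
\[
\sum_{i,j}\sigma_i\sigma_j\,v^\top H_{i,j}v\ \ge\ \sum_{i,j}\sigma_i\sigma_j\,v^\top X_{i,j}v\ \ge\ 0 .
\]
Averaging with the weights $\sigma_i\sigma_j$ turns $A_i,B_i,F_j,Q_j,Y_j$ into $\tilde A,\tilde B,\tilde F,Q,Y$. Hence
\begin{align*}
0&\ge2z^\top(\tilde A\eta+\tilde B\xi+\tilde Fw)+2s^\top r-z^\top\dot Qz+\lambda_w\big(V-\norm w^2\big)\\
&\ge\dot V+\lambda_w\big(V-\norm w^2\big),
\end{align*}
where the last step uses \eqref{eq:s} and \eqref{eq:lpv}.
\end{proof}

The next statement is \cite[Theorem~1]{source}. We make explicit the hypothesis, also used in the proof there, that the Lipschitz bounds are valid along the solution.

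\begin{thm}\label{thm:main}
In the setting of Section~\ref{sec:model}, suppose that \eqref{eq:cop1} or \eqref{eq:cop2} holds for each $k$, with $\lambda_w\ge0$. Let $x$ be a solution of \eqref{eq:system} on $[t_0,t_f]$ with $u=\bar u+K(x-\bar x)$, along which \eqref{eq:lip} holds almost everywhere. If $\eta(t_0)\in\mte_Q(t_0)$, then $(x(t),u(t))\in\mtf(t)$ for all $t\in[t_0,t_f]$.
\end{thm}

\begin{proof}
By \eqref{eq:diss} and $\norm w\le1$, the absolutely continuous function $e^{\lambda_wt}(V-1)$ is nonincreasing. It is nonpositive at $t_0$, so $V\le1$ throughout, that is, $\eta\in\mte_Q$. For the input, take the polar decomposition $KQ^{1/2}=(KQK^\top)^{1/2}U$ with $\norm U\le1$. Then $\xi=(KQK^\top)^{1/2}a$ for $a=UQ^{-1/2}\eta$, and $\norm a^2\le V\le1$.
\end{proof}

\begin{rem}
The proof never inverts $N_{1,j}$ or $N_{2,j}^k$. It therefore covers zero multipliers and zero Lipschitz constants, which the SDP permits but for which the inverses used in \cite[Lemma~3]{source} do not exist. It also covers $\lambda_w=0$, the value used in the powered descent example of \cite{source}.
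\end{rem}

\subsection{Local Lipschitz constants}

The proof of Theorem~\ref{thm:main} is complete, and this subsection is a supplement. Lipschitz constants are usually known only on a bounded region, which the funnel may touch. The exit-time argument of \cite[Lemma~1]{source} uses them at points outside the funnel. The following corollary shows that bounds inside the funnel suffice.

\begin{cor}\label{cor:local}
In the setting of Section~\ref{sec:model}, suppose that \eqref{eq:cop1} or \eqref{eq:cop2} holds for each $k$, with $\lambda_w\ge0$. Suppose that, for almost every $t$, \eqref{eq:lip} holds whenever $\eta\in\mte_Q(t)$, $\xi=K(t)\eta$, and $\norm w\le1$. Then, for every $\eta_0\in\mte_Q(t_0)$ and every admissible disturbance, the closed-loop solution with $\eta(t_0)=\eta_0$ exists on $[t_0,t_f]$, and $(x(t),u(t))\in\mtf(t)$ on that interval.
\end{cor}

\begin{proof}
The closed-loop vector field is measurable in $t$. On bounded sets, it is bounded and Lipschitz in $(\eta,w)$, uniformly in $t$. Solutions therefore exist locally, are unique, and continue while they remain bounded \cite[Section~I.5]{hale}.

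For $0<\theta<1$, let $\eta_\theta$ be the solution with initial value $\theta\eta_0$ and disturbance $\theta w$. As long as it stays in $\mte_Q$, Lemma~\ref{lem:main} shows that $e^{\lambda_wt}(V-\theta^2)$ is nonincreasing, so $V\le\theta^2$. Thus $V$ never reaches $1$, and $\eta_\theta$ exists and lies in $\mte_Q$ on all of $[t_0,t_f]$.

These solutions lie in a common bounded set, so Gr\"onwall's inequality gives $\sup_t\norm{\eta_\theta-\eta_{\theta'}}\le L|\theta-\theta'|$ for a constant $L$. They therefore converge uniformly as $\theta\to1$. The limit satisfies the integral equation with data $(\eta_0,w)$ and lies in the closed set $\mte_Q(t)$ at each $t$. The input inclusion follows as in Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}
Both results require true upper bounds in \eqref{eq:beta} and \eqref{eq:lip}, which sampled estimates alone do not certify. As in \cite{source}, nothing is asserted about the state and input constraints between nodes.
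\end{rem}

\section{Example}\label{sec:example}

This example shows that the factor $1/n_\phi$ discussed in Remark~\ref{rem:reading} cannot be omitted under the componentwise bounds \eqref{eq:lip}. Let $b=(1,1)/\sqrt2$ and $\psi(\tau)=\tau-\frac14\tanh(4\tau)$, and consider the planar system
\[
\dot x=-x+\begin{bmatrix}1\\1\end{bmatrix}\psi(b^\top x)
\]
around $\bar x=0$. Since $\psi'(\tau)=\tanh^2(4\tau)$, we have $A=-I$, and \eqref{eq:lip} holds globally with $n_\phi=2$, $E_o=C_o=I$, and $\gamma_{1,k}=\gamma_{2,k}=1$. The matrices $B,F,D_o,G_o$ vanish, and there is no interpolation error.

Take $Q_k=I$, $Y_k=0$, $\lambda_w=0$, and $\mu_{4,j}=1$. Without the factor $1/n_\phi$, we would have $N_{1,j}=N_{2,j}^k=I$, and every $v=(z,y,w,s)$ would satisfy
\[
v^\top H_{i,j}^kv=\norm{z-y}^2+\norm{z-s}^2\ge0 .
\]
Condition \eqref{eq:cop1} would then hold. However, at the boundary point $x=b$ we have $\dot V=2(\sqrt2\,\psi(1)-1)>0$ because $\psi(1)>3/4$, so the solution leaves the funnel.

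The factor can be omitted under the stronger hypothesis that $\delta\phi=S_4^kd$ for some $d$ with $\norm d\le\norm{\delta q}$. In that case \eqref{eq:channel} holds with $m_4=1$, and the proofs of Section~\ref{sec:main} apply unchanged.

\section{Conclusion}

This paper gives a direct proof of the funnel invariance theorem of Kim and A\c{c}{\i}kme\c{s}e for both of their copositivity conditions. Under valid bounds on the nonlinearity and the interpolation error, one test vector removes the multipliers from the LMIs and yields a scalar dissipation inequality. Invariance follows by integration, and the same inequality shows that the Lipschitz bounds are needed only inside the funnel.

\end{document}
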